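# First-order convergence of time-stepping for singular linear-quadratic optimal control problems with joint control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Camlibel, Pang and Heemels proved subsequential convergence of a unified time-stepping scheme for convex linear-quadratic problems with polyhedral mixed constraints. They assume a primal condition that excludes impulsive controls and a dual condition that excludes state constraints which the control can influence. We first weaken these conditions to $L^1$-boundedness of the sublevel sets and a partial Slater condition. Our main theorem then removes both conditions for the backward Euler scheme, provided the drift is constant and the linear cost terms are constant up to a tracking term. It holds for all but finitely many horizons, whenever the initial state and the linear terminal cost lie in the relative interiors of the sets on which the problem is, respectively, feasible and bounded below. In both theorems the optimal values converge with order $h$, and the variables penalized by the quadratic running cost converge in $L^2$ with order $h^{1/2}$. Both orders are sharp.

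**Keywords:** linear-quadratic optimal control; singular control; state constraints; time-stepping methods; error estimates

## 1. Introduction

Constrained linear-quadratic (LQ) control problems are usually solved by putting time on a grid and solving a quadratic program (QP). Han, Camlibel, Pang and Heemels [9] justified this procedure for costs that are only convex and constraint sets that may be unbounded. Their family of schemes contains the backward Euler discretization of the optimality system and the sampled discretization of model predictive control (MPC).

Their main result, [9, Theorem 8.1], gives no rate, and it rests on two matrix conditions. Condition (D) keeps the controls bounded, and condition (E) keeps the multipliers bounded. Cheap control violates the first, and a bound on a controllable state violates the second. The relaxation of these conditions is left open in [9, Sections 3.2 and 9].

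Without (D) and (E), minimizing sequences may develop impulses and derivatives of impulses, costates may jump, and the inequalities may conceal differential-algebraic equations of high index. We show that for time-invariant problems the backward Euler scheme nevertheless has a first-order value error, apart from finitely many horizons and from boundary values of the endpoint data. The MPC scheme does not have this property.

Section 2 discusses earlier work, and Section 3 states the problem. Sections 4 and 5 provide the geometric and dual tools, and Section 6 recalls the schemes. The convergence theorems and examples are in Section 7.

## 2. Literature review and summary of contributions

First-order estimates for Euler discretizations with state and mixed constraints were proved by Dontchev and Hager [6] and by Dontchev, Hager and Malanowski [7]. These results cover nonlinear problems and also estimate the control to first order, but they require coercivity and independence of the active constraints. For LQ problems without coercivity, the estimates in [2,15] use a bounded control set, together with a bang-bang structure for the control error. For state-constrained differential inclusions, Baier, Chahma and Lempio [3] obtain first order with compact velocity sets and an inward-pointing condition. Rieger [13] obtains convergence by inflating the scheme.

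Unconstrained singular LQ problems have distributional solutions, described by Hautus and Silverman [10]. Rockafellar [14] developed convex duality over arcs of bounded variation. Camilli and Falcone [5] estimate the error of a dynamic programming scheme for impulsive problems after a reparametrization of time. Implicit time-stepping for distributional dynamics appears in [1]. The closest work to ours that allows impulses in both the primal and the dual problem is that of Shindin and Weiss [16]. They use discretization to prove strong duality for a class of continuous linear programs with constant coefficients, under Slater-type conditions.

The contributions of this paper are the following.

- Theorem 7.1 treats the unified scheme with Lipschitz data. It replaces the feasibility, primal and dual conditions of [9] by the weaker conditions (D′) and (E′) below, and it gives sharp rates.
- Theorem 7.2 gives the same rates for backward Euler with no recession condition, Slater condition or structural hypothesis on the solution. It requires the time-invariance condition (B′), a horizon outside a finite set, and relative interior endpoint data. We know of no earlier error estimate that allows singularities and state constraints of arbitrary orders together.
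- Examples show that Theorem 7.2 fails for the MPC scheme, for general time-dependent costs, and for boundary terminal costs.

Several tools are borrowed. Restriction to the affine hull of the admissible trajectories is a form of facial reduction [4]. The subspace recursion in Lemma 4.3 and the removal of freely adjustable state directions come from geometric control theory [10]. Section 5 follows the ideas of [14], and Lemma 7.3 is a Filippov construction [8]. The choice of special multipliers in Lemma 7.1 follows an idea of [9]. The main new steps are Lemma 4.3 and the comparison estimates that use it.

## 3. The LQ optimal control problem

Write $z=(x,u)\in\mathbb R^{n+m}$, $\mathbf A=[A\ B]$, $\mathbf C=[C\ D]$ and $\mathbf p=(p,q)$. Set
$$\Xi=\begin{bmatrix}P&Q\\Q^{\mathrm T}&R\end{bmatrix},\qquad \ell(t,z)=\mathbf p(t)\cdot z+\tfrac12z\cdot\Xi z,\qquad \varphi(x)=c\cdot x+\tfrac12|x|_S^2,$$
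where $|x|_S^2=x\cdot Sx$. The problem of [9] is
$$\begin{aligned}\text{minimize}\quad&J(z)=\varphi(x(T))+\int_0^T\ell(t,z)\,dt\\ \text{subject to}\quad&\dot x=\mathbf Az+r,\quad s(z):=\mathbf Cz+f\ge0,\quad x(0)=\xi.\end{aligned}\tag{1}$$

Let $Z=\{z:s(z)\ge0\}$, and let $X$ be its projection on the $x$-space. A *process* is a solution of the differential equation with integrable control. It is *admissible* if $z\in Z$ almost everywhere, and *feasible* if also $x(0)=\xi$. It is *strictly feasible* if in addition $s(z)\ge\delta\mathbf 1$ for some $\delta>0$. The infimum in (1) is denoted by $V$.

We write $\|\cdot\|$ for the $L^2$ norm. The letters $K,\kappa,\delta$ denote positive constants that may depend on all the data but not on the step size.

### 3.1 Model assumptions

Throughout we assume:

(A) $S$ and $\Xi$ are symmetric positive semidefinite.

(B) $p,q,r$ are Lipschitz continuous.

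Factor $\Xi=\mathbf F^{\mathrm T}\mathbf F$ with $\mathbf F=[F\ G]$, and call $w=\mathbf Fz$ the *output*. We have
$$J(z)+J(z')-2J\Big(\frac{z+z'}2\Big)=\tfrac14\|w-w'\|^2+\tfrac14|x(T)-x'(T)|_S^2.\tag{2}$$
Hence, when $V$ is finite, the outputs of all minimizing sequences have a common $L^2$ limit $w^*$, whether or not $V$ is attained.

The remaining assumptions of [9] are:

(C) Some feasible process has a continuous control.

(D) $Ru=0$ and $Du\ge0$ imply $u=0$.

(E) Every $\mu$ in the cone $\mathcal K=\{\mu\ge0:D^{\mathrm T}\mu=0\}$ satisfies $(CA^iB)^{\mathrm T}\mu=0$ for all $i\ge0$.

Call $\mu\in\mathcal K$ *inert* if it satisfies the equations in (E). Theorem 7.1 uses the following conditions instead.

(D′) For each $a\in\mathbb R$, the feasible processes with $J\le a$ are bounded in $L^1$.

(E′) Some feasible process $\hat z$ with bounded control satisfies $\mu\cdot(C\hat x(t)+f)>0$ on $[0,T]$ for every non-inert $\mu\in\mathcal K$.

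Theorem 7.2 uses none of these five conditions. It assumes:

(B′) $r$ is constant, and $\mathbf p(t)-\mathbf p(0)\in\operatorname{range}\Xi$ for all $t$.

This covers constant data and the tracking of a Lipschitz reference signal.

### 3.2 On conditions (D′) and (E′)

By Farkas' lemma, $X=\{x:\mu\cdot(Cx+f)\ge0\text{ for all }\mu\in\mathcal K\}$. For inert $\mu$, the function $\mu\cdot Cx(t)$ does not depend on the control. Thus (E′) asks for strictness only in those implied state constraints that the control can influence. It follows from (C) and (E).

Condition (D) is equivalent to $|u|\le K(|Gu|+|(Du)^-|)$. By Gronwall's lemma it gives $\|u\|_1\le K(1+\|w\|)$ for feasible processes. Therefore $J\ge\frac12\|w\|^2-K(1+\|w\|)$, and (D) implies (D′). Example 1 in Section 7.5 shows that the converse is false.

## 4. Preliminaries

### 4.1 Polyhedra and convex QPs

**Proposition 4.1.** *Let $L$ and $M$ be matrices.*

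(a) [11] *If $\{v:Mv\ge b\}$ is nonempty, the distance of any $v$ from it is at most $K|(Mv-b)^-|$, with $K$ independent of $b$.*

(b) [9, Proposition 4.1(d)] *The vector $Lv$ is the same for all minimizers of $\frac12|Lv|^2+e\cdot v$ subject to $Mv\ge b$. It is Lipschitz in $(e,b)$ on the set where minimizers exist. In particular, $|Lv|\le K(|e|+|b|)$.*

**Lemma 4.1.** *Let $\Omega$ be a polyhedron with recession cone $\Omega_\infty$, and let $L$ be linear. Every $a\in\Omega$ can be written as $a^0+a^1$ with $a^0\in\Omega_\infty\cap\ker L$, $a^1\in\Omega$ and $|a^1|\le K(1+|La|)$.*

*Proof.* Write $\Omega=\Omega_0+H\mathbb R^j_+$ with $\Omega_0$ bounded, and $a=a_0+H\beta$. The polyhedron $\{\beta'\ge0:LH\beta'=LH\beta\}$ is the sum of its recession cone and the convex hull of its vertices. The vertices are basic solutions, so their norms are at most $K|LH\beta|$. Split $\beta$ accordingly. ∎

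### 4.2 Time-invariant systems

In this subsection $r$ is constant and the initial state is free. Let $\mathcal H(T)$ be the smallest affine subspace that contains almost all values of every admissible process on $[0,T]$. It is empty if there is no such process. By time invariance, $\mathcal H(T)$ is nonincreasing in $T$. It is therefore locally constant outside a finite set of horizons. We call the horizons outside this set *regular*.

An affine subspace $\mathcal A\subset\mathbb R^{n+m}$ is *viable* if $\mathbf Az+r$ is parallel to the $x$-projection of $\mathcal A$ for every $z\in\mathcal A$. The smallest affine subspace containing almost all values of a family of processes is viable, because this affine condition holds at almost all those values.

If $\mathcal A$ is viable, an affine right inverse of the projection defines an affine vector field on the projected space. Each point of that space therefore lies on a smooth process in $\mathcal A$, defined on $\mathbb R$ and of at most exponential growth. For small $h$, each such point also starts a backward Euler trajectory in $\mathcal A$.

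Fix a regular $T$ with $\mathcal H=\mathcal H(T)\ne\emptyset$. Let $\mathcal V$ be the $x$-projection of $\mathcal H$, and let $\mathcal T$ be the set of rows of $s$ that vanish on $\mathcal H$.

**Lemma 4.2.** *Some smooth admissible process satisfies $s_j(z(t))>0$ for all $t\in[0,T]$ and all $j\notin\mathcal T$.*

*Proof.* Choose $T'=T+2\delta$ with $\mathcal H(T')=\mathcal H$. Averaging finitely many processes gives an admissible $z$ on $[0,T']$ for which no $s_j(z)$, $j\notin\mathcal T$, vanishes almost everywhere.

The rows that vanish almost everywhere near $T'$ do so on a common interval. The affine hull of $z$ on that interval is viable. We can thus continue $z$ beyond $T'$, with at most exponential growth, keeping those rows zero. Continue it to negative times in the same way.

Convolve $z$ with the Gaussian $\Gamma_\varepsilon$ of variance $\varepsilon^2$. The result is a smooth process on which the rows in $\mathcal T$ vanish. Fix $j\notin\mathcal T$ and $t\in[\delta,T'-\delta]$. The contribution of $[0,T']$ to $(\Gamma_\varepsilon*s_j)(t)$ is positive.

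If $s_j$ is not identically zero beyond $T'$, it has positive integral over some $[T'-\delta,b]$ with $b<T'$. The contribution of $[0,T']$ is then at least $\kappa\Gamma_\varepsilon(b-t)$, while
$$\Gamma_\varepsilon(\tau-t)\le\Gamma_\varepsilon(b-t)\,e^{-(\tau-b)^2/(2\varepsilon^2)}\qquad(\tau\ge T').$$
For small $\varepsilon$, the right tail is thus less than a third of the contribution of $[0,T']$ in absolute value, uniformly in $t$. The same holds for the left tail. Restrict to $[\delta,T'-\delta]$ and shift time. ∎

Fix $T_1<T$ with $\mathcal H(T_1)=\mathcal H$. Adding a small multiple of $d$ to the process of Lemma 4.2 gives the following fact.

(†) If $d=(d_x,d_u)$ is smooth on a compact interval of length $T_1$, with $\dot d_x=\mathbf Ad$ and $\mathbf C_{\mathcal T}d\ge0$, then $d$ is parallel to $\mathcal H$. In particular, $\mathbf C_{\mathcal T}d=0$.

The next lemma says that backward Euler satisfies every hidden equation of the continuous system exactly, after a bounded number of steps.

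**Lemma 4.3.** *There is an integer $\nu\ge1$ such that, for small $h=T/N$, every sequence with*
$$x_k-x_{k-1}=h(\mathbf Az_k+r),\qquad z_k\in Z\qquad(1\le k\le N)\tag{3}$$
*has the following properties.*

(a) *If $x_{k-1}\in\mathcal V$, then $z_k\in\mathcal H$.*

(b) *Whatever $x_0$ is, $x_k\in\mathcal V$ for $k\ge\nu$.*

*Proof.* (a) Let $z'\in\mathcal H$ be a backward Euler step from $x_{k-1}$, and put $d=z_k-z'$. Then $d_x=h\mathbf Ad$ and $\mathbf C_{\mathcal T}d\ge0$. Apply (†) to $e^{t/h}d$.

(b) Subtract a backward Euler trajectory in $\mathcal H$. The difference $d_k$ satisfies $\partial_hd_x=\mathbf Ad$ and $v_k:=\mathbf C_{\mathcal T}d_k\ge0$, where $\partial_h$ is the backward difference quotient.

Call a polynomial row vector $\gamma$ a *relation* if
$$\gamma(\sigma)\mathbf C_{\mathcal T}=\tilde\gamma(\sigma)[\sigma I-A,\ -B]$$
for some polynomial row vector $\tilde\gamma$. Then $(\gamma(\partial_h)v)_k=0$ whenever $k$ exceeds the degrees of $\gamma$ and $\tilde\gamma$.

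Apply (†) to exponential solutions. For real $\sigma$ of large modulus, the range of $D_{\mathcal T}+C_{\mathcal T}(\sigma I-A)^{-1}B$ contains no nonzero nonnegative vector. Stiemke's alternative states that a matrix with this property has a strictly positive left null vector, and it holds over every ordered field. Apply it to $\mathbb R(\sigma)$, ordered by the sign at $+\infty$ or at $-\infty$, and clear denominators by a square. We obtain relations $\gamma^\pm$ whose components are all positive near $\pm\infty$.

Let $\nu_0\ge1$ bound the degrees of $\gamma^\pm$ and $\tilde\gamma^\pm$. For large $\alpha$, Taylor expansion gives
$$\gamma_j^\pm(\sigma)=\sum_{i\le\nu_0}c_{ji}^\pm(\pm\sigma-\alpha)^i,\qquad c_{ji}^\pm\ge0,\quad c_{j0}^\pm>0.$$
Let $\zeta$ be smooth, equal to $1$ on $(-\infty,T/2]$ and to $0$ on $[3T/5,\infty)$. Put
$$\chi^-(t)=(t-\nu_0h)_+^{\nu_0+1}\zeta(t),\qquad\chi^+(t)=(T-t)_+^{\nu_0+1}\zeta(T-t).$$
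Multiply $(\gamma^\pm(\partial_h)v)_k=0$ by $(1\mp\alpha h)^k\chi^\pm(t_k)$, where $t_k=kh$, and sum by parts. With $D_h$ the forward difference quotient,
$$\sum_{k,j,i}c_{ji}^\pm(1\mp\alpha h)^{k+i}\,\big((\mp D_h)^i\chi^\pm\big)(t_k)\,v_{k,j}=0.$$
The difference quotients here are uniformly bounded, and for small $h$ they are nonnegative when $t_k\notin[T/3,2T/3]$. Hence
$$h\sum_k(t_k-\nu_0h)_+^{\nu_0+1}(T-t_k)^{\nu_0+1}|v_k|\le KM_h,\qquad M_h:=h\!\!\sum_{T/3\le t_k\le2T/3}\!\!|v_k|.\tag{4}$$

Suppose that trajectories with $M_h>0$ exist for arbitrarily small $h$. By (4), the step functions $v_k/M_h$ have a vague limit point on $(0,T)$. It is a nonzero nonnegative measure annihilated by $\gamma(d/dt)$ for every relation $\gamma$. Mollification gives a smooth $v\ge0$, $v\not\equiv0$, with the same property on an interval of length $T_1$.

We now use the elimination theorem [12, Chapter 6]. For a polynomial matrix $H$ and smooth $b$, the equation $H(d/dt)d=b$ has a smooth solution if $n(d/dt)b=0$ for every polynomial row $n$ with $nH=0$. It gives a smooth $d$ with $\dot d_x=\mathbf Ad$ and $\mathbf C_{\mathcal T}d=v$, contrary to (†). So $M_h=0$ for small $h$, and (4) gives $v_k=0$ for $\nu_0<k<N$.

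Finally, define $\mathcal V^0=\mathbb R^n$ and
$$\mathcal V^{i+1}=\{x:\mathbf C_{\mathcal T}z=0\text{ and }\mathbf Az\in\mathcal V^i\text{ for some }u\}.$$
These subspaces decrease, so $\mathcal V^{n+1}=\mathcal V^n$. Each point of $\mathcal V^n$ therefore starts a smooth homogeneous process with $\mathbf C_{\mathcal T}d=0$, and (†) shows that $\mathcal V^n$ is parallel to $\mathcal V$. By induction on $i$, the state part of $d_k$ lies in $\mathcal V^i$ for $\nu_0+i\le k<N$. Take $\nu=\nu_0+n$ and use (a). ∎

## 5. Optimality in terms of measures

A *generalized feasible process* consists of a finite vector measure $u$ on $[0,T]$ and a right-continuous $x$ of bounded variation such that
$$x(0-)=\xi,\quad dx=(Ax+r)dt+Bu,\quad(Cx+f)dt+Du\ge0,\quad x(T)\in X,$$
and $Fx\,dt+Gu=w\,dt$ with $w\in L^2$. Its cost is
$$J=\varphi(x(T))+\int p\cdot x\,dt+\int q\cdot du+\tfrac12\|w\|^2.$$
Taking absolutely continuous parts and using right continuity shows that $x(t)\in X$ for all $t$.

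A *dual process* consists of a right-continuous $\lambda$ of bounded variation, a measure $\mu\ge0$ on $[0,T]$ and $y\in L^2$ such that, for some $\eta$,
$$(-d\lambda,0)=(\mathbf p+\mathbf A^{\mathrm T}\lambda+\mathbf F^{\mathrm T}y)dt-\mathbf C^{\mathrm T}\mu,\qquad\lambda(T)=c+S\eta.\tag{5}$$
Its value is
$$W=\lambda(0-)\cdot\xi+\int_0^T(\lambda\cdot r-\tfrac12|y|^2)dt-f\cdot\mu([0,T])-\tfrac12|\eta|_S^2.$$

Let $z$ be a process from $\xi$. If $u$ is continuous, or if $\mu$ has a bounded density, we may multiply (5) by $z$ and integrate by parts. This gives
$$J(z)=W+\tfrac12\|w-y\|^2+\tfrac12|x(T)-\eta|_S^2+\int s(z)\cdot d\mu.\tag{6}$$
For feasible $z$ and bounded densities, $J=W$ thus says that $(z,\lambda,\mu)$ solves the differential affine variational inequality (DAVI) [9, (8)].

**Proposition 5.1.** *If $V>-\infty$ and some strictly feasible process has a bounded control, then there is a dual process with $\mu(\{0\})=0$ and $W\ge V$.*

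*Proof.* For continuous $g$, let $v(g)$ be the value of (1) with constraint $s(z)+g\ge0$. The function $v$ is convex, nonincreasing, finite at $0$ and bounded above near $0$ in the uniform norm. Hence $v(g)\ge V-\int g\cdot d\mu$ for some measure $\mu\ge0$. Taking $g=-s(z)$ gives
$$J(z)-\int s(z)\cdot d\mu\ge V$$
for all processes from $\xi$ with continuous control.

Take a minimizing sequence for the left side. By (2), $(w,Sx(T))$ converges along it to some $(y,S\eta)$. The directional derivatives tend to zero, so
$$\int(\mathbf p+\mathbf F^{\mathrm T}y)\cdot d\,dt-\int\mathbf Cd\cdot d\mu+(c+S\eta)\cdot d_x(T)=0$$
for all continuous $d$ with $\dot d_x=\mathbf Ad$ and $d_x(0)=0$. Define $\lambda$ by the first block of (5) and the terminal condition. Integration by parts then gives the second block, and (6) along the sequence gives $W\ge V$.

Finally, $\mu(\{0\})\in\mathcal K$ by (5). Deleting this atom increases $W$ by $\mu(\{0\})\cdot(C\xi+f)\ge0$. ∎

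## 6. The relaxed unified QP

Let $h=T/N$, $t_k=kh$, $I_1=[0,t_1]$ and $I_k=(t_{k-1},t_k]$ for $k>1$. A *discrete trajectory* satisfies
$$x_0=\xi,\qquad x_k=A(h)x_{k-1}+B(h)u_k+r_k^h.\tag{7}$$
As in [9], $A(h)=I+hA+\sum_{i\ge2}a_ih^iA^i$ and $B(h)=hB+\sum_{i\ge1}b_ih^{i+1}A^iB$. We assume $r_k^h=hr(t_k)+O(h^2)$. Only an $o(h)$ remainder is required in [9], but both concrete schemes there satisfy our assumption.

Fix $\theta\in[0,1]$, and put $z_k^\theta=(\theta x_{k-1}+(1-\theta)x_k,u_k)$ and $w_k=\mathbf Fz_k^\theta$. The relaxed QP of [9] is
$$(\mathrm{QP}^h)\qquad\text{minimize }J_h=\varphi(x_N)+h\sum_{k=1}^N\ell(t_k,z_k^\theta)\quad\text{subject to (7) and }s(z_k)\ge-\rho_h\mathbf 1,$$
where $\rho_h\ge0$ is the least number that makes it feasible. Its value is $V_h$. We write $z^h,w^h$, and so on, for the step functions with values $z_k,w_k$ on $I_k$.

The *backward Euler scheme* has $\theta=0$ and $x_k-x_{k-1}=h(\mathbf Az_k+r(t_k))$. The *MPC scheme* has $\theta=1$ and integrates the dynamics exactly for piecewise constant inputs.

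Let $\pi_k$ and $h\mu_k$ be the multipliers of (7) and of the inequalities. Set
$$\lambda_k=A(h)^{\mathrm T}\pi_k+h\theta\big(p(t_k)+F^{\mathrm T}w_k\big),\qquad\lambda_{N+1}=c+Sx_N.$$
The Karush–Kuhn–Tucker (KKT) conditions are
$$\begin{aligned}\pi_k&=\lambda_{k+1}+h(1-\theta)\big(p(t_k)+F^{\mathrm T}w_k\big)-hC^{\mathrm T}\mu_k,\\ D^{\mathrm T}\mu_k&=q(t_k)+h^{-1}B(h)^{\mathrm T}\pi_k+G^{\mathrm T}w_k,\qquad0\le\mu_k\perp s(z_k)+\rho_h\mathbf 1.\end{aligned}\tag{8}$$
With $g_k=(\lambda_k-\lambda_{k+1})/h$, they imply
$$(g_k,0)=\mathbf p(t_k)+\mathbf A^{\mathrm T}\lambda_k+\mathbf F^{\mathrm T}w_k-\mathbf C^{\mathrm T}\mu_k+\varepsilon_k,\tag{9}$$
where $|\varepsilon_k|\le Kh(1+|\pi_k|+|w_k|)$. For backward Euler, $\varepsilon_k=0$.

## 7. Convergence analysis

### 7.1 Key bounds for solutions of $(\mathrm{QP}^h)$

The first two lemmas are used in two settings.

*Setting I.* The scheme is arbitrary, $\Pi=I$ and $[z]=|z|$.

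*Setting II.* The scheme is backward Euler and (B′) holds. For some orthogonal projector $\Pi$ and some set $\mathcal I$ of rows, the seminorm $[z]=|\Pi x|+|\mathbf Fz|+|\mathbf C_{\mathcal I}z|$ satisfies
$$|\Pi\mathbf Az|+|\mathbf p(t)\cdot z|\le K[z].\tag{10}$$

In both settings put
$$\mathcal N(z)=1+\int_0^T[z]\,dt,\qquad\Phi_h=\mathcal N(z^h)+\|w^h\|^2+|x_N|_S^2.$$
For processes and discrete trajectories, the dynamics give
$$\operatorname{Var}(\Pi x)\le K\mathcal N(z),\qquad\sum_k|\Pi(x_k-x_{k-1})|\le K\mathcal N(z^h).\tag{11}$$

Assume (E′), and let $\hat z^h$ be the discrete trajectory whose controls are the cell averages of $\hat u$. It is uniformly bounded, and $s(\hat z_k)$ differs by $O(h)$ from the average of $s(\hat z)$ over $I_k$. Hence $s(\hat z_k)\ge-K_0h\mathbf 1$ and $\rho_h\le K_0h$ for some $K_0$. If $\hat z$ is strictly feasible, then $\rho_h=0$ for small $h$.

**Lemma 7.1.** *Assume (E′), and suppose that for small $h$*
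$$J_h\ge\kappa\Phi_h-K\quad\text{on the feasible set of }(\mathrm{QP}^h).\tag{12}$$
*Then, for small $h$, $(\mathrm{QP}^h)$ is solvable and every solution has multipliers with*
$$\Phi_h+\max_k(|\pi_k|+|\lambda_k|)+h\sum_k(|\mu_k|+|g_k|)\le K.\tag{13}$$
*Under (E) they also satisfy $|\mu_k|\le K(1+|w_k|)$.*

*Proof.* A feasible convex QP that is bounded below has a solution. Fix generators of $\mathcal K$. By Lemma 4.1, $\mu_k=\mu_k^1+\mu_k'+\mu_k''$, where $\mu_k^1\ge0$, $|\mu_k^1|\le K(1+|D^{\mathrm T}\mu_k|)$, and $\mu_k'$ and $\mu_k''$ are nonnegative combinations of non-inert and inert generators, respectively.

Deleting all $\mu_j''$ changes $\pi_k$ by $h\sum_{j\ge k}(A(h)^{\mathrm T})^{j-k}C^{\mathrm T}\mu_j''$, which $B(h)^{\mathrm T}$ annihilates. So (8) is preserved, and we may assume $\mu_k''=0$.

Put $m_h=h\sum|\mu_k'|$. Since $|\mu_k^1|\le K(1+|\pi_k|+|w_k|)$, Gronwall's lemma in (8) gives
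$$\max|\pi_k|+h\sum|\mu_k|\le K(m_h+\Phi_h).$$
The solution minimizes the Lagrangian over all discrete trajectories. Comparing it with $\hat z^h$ and using (E′), we get
$$\kappa\Phi_h-K\le V_h\le J_h(\hat z^h)-h\sum\mu_k\cdot s(\hat z_k)\le K-\delta m_h+Kh(m_h+\Phi_h).$$
Thus $m_h+\Phi_h\le K$, and (13) follows using (9). Under (E), $\mu_k=\mu_k^1$. ∎

Call an index $k$ *good* if $g_k\in\operatorname{range}\Pi$. In Setting I every index is good. Define
$$W_h=\lambda_1\cdot\xi+h\sum_k\big(\lambda_k\cdot r(t_k)-\tfrac12|w_k|^2-f\cdot\mu_k\big)-\tfrac12|x_N|_S^2.$$

**Lemma 7.2.** *The solutions and multipliers of Lemma 7.1 have the following properties.*

(a) *For good $k$ we have $|w_k|\le K$. Moreover, for integrable $z:I_k\to Z$ and $x'\in X$,*
$$\int_{I_k}\big[\mu_k\cdot s(z)+g_k\cdot(x-x')\big]dt\ge-K\int_{I_k}|\Pi(x-x')|\,dt.\tag{14}$$

(b) *Let $z\in L^1$ with $\mathbf Fz\in L^2$. Let $\xi_0=\xi$, let $\xi_1,\dots,\xi_N$ be arbitrary, and put $e_k=\xi_k-\xi_{k-1}-\int_{I_k}(\mathbf Az+r)dt$. Then*
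$$\begin{aligned}\varphi(\xi_N)+\int_0^T\ell(t,z)dt={}&W_h+\tfrac12\|\mathbf Fz-w^h\|^2+\tfrac12|\xi_N-x_N|_S^2+\sum\lambda_k\cdot e_k\\&+\sum\int_{I_k}\big[\mu_k\cdot s(z)+g_k\cdot(x-\xi_k)\big]dt+O(h)\mathcal N(z).\end{aligned}\tag{15}$$

(c) $W_h=V_h+O(h)$.

*Proof.* (a) Let $Y=\{z:\Pi x=0\}$. By (11) and (13), $\Pi x_k$ is bounded. In Setting I, the second line of (8) is the KKT system of a QP in $u_k$ with quadratic term $\frac12|Gu|^2$ and bounded data. In Setting II, the projection of (9) on $Y$, with complementarity, is the KKT system of a QP in $v=z_k-(\Pi x_k,0)\in Y$ with quadratic term $\frac12|\mathbf Fv|^2$ and bounded data. In both cases Proposition 4.1(b) bounds $w_k$.

By (9), the projection of $\mathbf C^{\mathrm T}\mu_k$ on $Y$ is now bounded. Lemma 4.1 gives $0\le\mu^0\le\mu_k$ with
$$|\mu_k-\mu^0|\le K,\qquad D^{\mathrm T}\mu^0=0,\qquad C^{\mathrm T}\mu^0\in\operatorname{range}\Pi.$$
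Again by (9), $g_k+C^{\mathrm T}\mu^0$ is a bounded vector in $\operatorname{range}\Pi$. Since $\mu^0\in\mathcal K$ and $x'\in X$,
$$\mu_k\cdot s(z)\ge\mu^0\cdot(Cx+f)\ge\mu^0\cdot C(x-x').$$
This proves (14).

(b) Multiply (9) by $z(t)$, integrate over $I_k$ and sum. Use
$$\sum_k\big[(\lambda_k-\lambda_{k+1})\cdot\xi_k-\lambda_k\cdot(\xi_k-\xi_{k-1})\big]=\lambda_1\cdot\xi-\lambda_{N+1}\cdot\xi_N$$
and complete the squares. The remainder comes from $\mathbf p(t)-\mathbf p(t_k)$, $r(t)-r(t_k)$ and $\varepsilon_k$. The last of these is $O(h)$ in Setting I and zero in Setting II.

(c) Take $z=z^h$ and $\xi_k=x_k$ in (15). Then $\sum|e_k|=O(h)$ and $h\sum\mu_k\cdot s(z_k)=O(\rho_h)$. Replacing $z_k$ by $z_k^\theta$ changes the remaining terms by $O(h)$, by (11) and (a). ∎

Both (14) and (15) extend, with the same proofs, to generalized feasible processes. There $u\,dt$ is replaced by the measure $u$, and its total variation is used in $\mathcal N$.

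**Lemma 7.3.** *Assume (E′) in Setting I, and fix $M$. For small $h$ and every discrete trajectory with $s(z_k)\ge-K_0h\mathbf 1$ and $\mathcal N(z^h)\le M$, there is a feasible process $z$ with*
$$\|z-z^h\|_1\le K_Mh,\qquad J(z)\le J_h+K_Mh(1+\|w^h\|_\infty).$$

*Proof.* Let $\tilde x$ be the piecewise linear interpolant of the $x_k$. For $\alpha\in[0,1]$ put $z^\alpha=(1-\alpha)(\tilde x,u^h)+\alpha\hat z$. Its residual in the differential equation is $O(h)$ in $L^1$. Hoffman's bound gives $\operatorname{dist}(x^\alpha,X)\le Kh$.

Let $u(t,x)$ be the projection of $u^\alpha(t)$ on $\{u:(\operatorname{proj}_Xx,u)\in Z\}$. By Proposition 4.1 it is Lipschitz in $x$, and on $I_k$
$$|u(t,x)-u^\alpha(t)|\le K\big(|x-x^\alpha(t)|+|x_k-x_{k-1}|+h\big).$$
Let $z$ be the process from $\xi$ generated by this feedback. Gronwall's lemma gives $\|x-x^\alpha\|_\infty\le K_Mh$, uniformly in $\alpha$.

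For inert generators, $\mu\cdot(Cx+f)=\mu\cdot(C\hat x+f)\ge0$. For the others, $\mu\cdot(Cx+f)\ge\alpha\delta-K_Mh$. Choose $\alpha=K_Mh/\delta$. Then $x(t)\in X$ throughout, so $z$ is feasible. On $I_k$ we have $|z-z_k^\theta|\le K_M(h+|x_k-x_{k-1}|+h|u_k|)$. The right side has integral and squared integral $O(h)$ on $[0,T]$. Expanding the cost proves the lemma. ∎

### 7.2 Convergence of the unified scheme

**Theorem 7.1.** *Assume (A), (B), (D′) and (E′), and take any scheme of Section 6. Then $V$ is finite and $(\mathrm{QP}^h)$ is solvable for small $h$. Its solutions, with the multipliers of Lemma 7.1, satisfy the following.*

(a) $\rho_h+|V_h-V|+\|w^h-w^*\|^2\le Kh$.

(b) *Every sequence $h\downarrow0$ has a subsequence along which $(u^hdt,\mu^hdt)\to(u,\mu)$ weak-star as measures, and $(x^h,\lambda^h)\to(x,\lambda)$ boundedly outside a countable set. The pair $(x,u)$ is a generalized feasible process of least cost. The triple $(\lambda,\mu,w^*)$ is a dual process with $\eta=x(T)$, and $J=W=V$.*

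(c) *Under (D), $x^h$ converges uniformly and $u^h$ weakly in $L^2$ along this subsequence. Under (E), the same holds for $\lambda^h$ and $\mu^h$. Under both, the limit solves the DAVI.*

*Proof.* We verify (12) on the convex set of discrete trajectories with $s(z_k)\ge-K_0h\mathbf 1$. All of them satisfy
$$J_h\ge\tfrac12\|w^h\|^2+\tfrac12|x_N|_S^2-K\mathcal N(z^h).\tag{16}$$
Choose $a\ge J_h(\hat z^h)$ for all small $h$. By (D′), choose $M$ so that $\mathcal N\le M-1$ for $\hat z^h$ and for all feasible processes with $J\le a+2$.

If $\mathcal N(z^h)=M$ and $J_h\le a+1$, then (16) gives $\|w^h\|_\infty\le Kh^{-1/2}$. For small $h$, Lemma 7.3 then contradicts the choice of $M$. So $J_h>a+1$ whenever $\mathcal N(z^h)=M$.

If $\mathcal N(z^h)>M$, choose $\vartheta\in(0,1)$ with $\mathcal N(\vartheta z^h+(1-\vartheta)\hat z^h)=M$. Then $\vartheta\mathcal N(z^h)\le2M$, and convexity gives
$$J_h>a+1/\vartheta\ge a+\mathcal N(z^h)/(2M).$$
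Together with (16), this proves (12).

(a) Lemma 7.2(a) bounds $w^h$ uniformly, so Lemma 7.3 gives $V\le V_h+Kh$. For a feasible or generalized feasible $z$, take $\xi_k=x(t_k)$ in (15). By (11), (14) and Lemma 7.2(c),
$$J(z)\ge V_h+\tfrac12\|w-w^h\|^2-Kh\,\mathcal N(z).\tag{17}$$
By (D′), $\mathcal N$ is bounded along a minimizing sequence. Passing to the limit along it proves (a).

(b) The bounds (11) and (13) give the subsequence, by weak-star compactness and Helly's theorem. Pass to the limit in the summed forms of (7) and (9) and in the constraints. Here $x_N\to x(T)\in X$, $\lambda_1\to\lambda(0-)$ and $\lambda_{N+1}\to\lambda(T)$. Since $w^h\to w^*$ strongly, $J=\lim V_h=V$ and $W=\lim W_h=V$. Letting $h\downarrow0$ in (17) shows that no generalized feasible process costs less than $V$.

(c) Under (D), $u^h$ is uniformly bounded by the inequality in Section 3.2. Under (E), $\mu^h$ is uniformly bounded by Lemma 7.1. The corresponding increments of $x_k$ or $\lambda_k$ are then $O(h)$, which gives the stated convergence. The last assertion follows from (6). ∎

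Part (c) recovers parts (a), (c) and (d) of [9, Theorem 8.1]. The uniform convergence of outputs in part (b) of that theorem does not extend to (D′), as Example 1 shows.

### 7.3 The main convergence theorem

Let $\mathcal X_T$ be the set of $\xi$ for which (1) is feasible, and let $\mathcal C_T(\xi)$ be the set of $c$ for which $V>-\infty$. Both sets are convex, and $V$ can be finite only if $\xi\in\mathcal X_T$ and $c\in\mathcal C_T(\xi)$.

**Theorem 7.2.** *Assume (A), (B) and (B′), and use the backward Euler scheme. There is a finite set $\Theta$, depending only on $A,B,C,D,f,r,\Xi$ and $\mathbf p(0)$, with the following property. Suppose that*
$$T\notin\Theta,\qquad\xi\in\operatorname{ri}\mathcal X_T,\qquad c\in\operatorname{ri}\mathcal C_T(\xi).$$
*Then $V$ is finite and $w^*$ is bounded. For small $h$ we have $\rho_h=0$, the problem $(\mathrm{QP}^h)$ is solvable, and each of its solutions satisfies*
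$$|V_h-V|\le Kh,\qquad\|w^h-w^*\|\le Kh^{1/2}.$$

*Proof.* **Step 1: reduction to strict feasibility.** Put the irregular horizons of Section 4.2 into $\Theta$. Feasible processes lie in $\mathcal H$. Since $\xi\in\mathcal V$, Lemma 4.3(a) shows that all solutions of (3) from $\xi$ also lie in $\mathcal H$.

Choose affine coordinates on $\mathcal V$ as the new state, and complete them to affine coordinates on $\mathcal H$ by a new control. Drop the rows in $\mathcal T$. By viability, this gives a problem of the form (1) satisfying (A), (B) and (B′). Its unrelaxed backward Euler trajectories correspond exactly to the original ones. Outputs change by a constant, and the constants dropped from $J$ and $J_h$ differ by $O(h)$. The new $c$ is a surjective affine function of the old one, so the relative interior hypotheses persist. We work with this problem from now on.

Lemma 4.2 gives a smooth process with $s>0$, starting at some $\xi'\in\mathcal X_T$. Write $\xi=\vartheta\xi'+(1-\vartheta)\xi''$ with $\xi''\in\mathcal X_T$ and $0<\vartheta<1$. The corresponding combination of processes is feasible with $s\ge2\delta\mathbf 1$. Where its control exceeds a large bound, replace it by the least-norm control satisfying this inequality at the same state. The replacement is bounded, by Hoffman's bound, and the resulting change of the state is uniformly small.

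We obtain a strictly feasible process with bounded control. Hence $V$ is finite, (E′) holds, and $\rho_h=0$ for small $h$, in the original problem as well.

**Step 2: the space of costates.** Write $\mathbf p(t)=\mathbf p(0)+\mathbf F^{\mathrm T}y_0(t)$ with $y_0$ Lipschitz. Consider the time-invariant system
$$(\dot\lambda,0)=\mathbf p(0)+\mathbf A^{\mathrm T}\lambda+\mathbf F^{\mathrm T}y-\mathbf C^{\mathrm T}\mu,\qquad\mu\ge0,\tag{18}$$
with state $\lambda$, control $(\mu,y)$ and polyhedral constraints. Section 4.2 applies to it. Add its irregular horizons to $\Theta$. Only finitely many spaces $\mathcal H$ occur in Step 1, so $\Theta$ remains finite. Let $\mathcal H^*$ be the affine hull of Section 4.2 for (18), and let $\Lambda$ be its $\lambda$-projection.

Take any dual process, replace $y$ by $y+y_0$, reverse time and mollify. The result is admissible for (18) on an interval slightly shorter than $T$. By regularity, every dual process therefore has $\lambda(t)\in\Lambda$ on $[0,T)$. In particular $\Lambda\ne\emptyset$, by Proposition 5.1.

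Fix $\lambda^\circ\in\Lambda$ and replace $(\mathbf p,c)$ by $(\mathbf p+\mathbf A^{\mathrm T}\lambda^\circ,c-\lambda^\circ)$. This changes $J$ and $J_h$ by the same constant and translates the costates by $-\lambda^\circ$. So we may assume that $\Lambda$ is a linear subspace.

Let $\Pi$ be the orthogonal projector on $\Lambda$, and let $\mathcal I$ be the set of $j$ for which $\mu_j$ does not vanish on $\mathcal H^*$. For each $\lambda\in\Lambda$, viability gives $g\in\Lambda$, $y$, and $\mu$ supported in $\mathcal I$ such that
$$(\mathbf p(0)+\mathbf A^{\mathrm T}\lambda)\cdot z=g\cdot x-y\cdot\mathbf Fz+\mu\cdot\mathbf Cz\quad\text{for all }z.$$
Applying this to $\lambda=0$ and to a basis of $\Lambda$ proves (10). We are in Setting II.

**Step 3: a lower bound.** Take a dual process with $\mu(\{0\})=0$ and a feasible discrete trajectory. Multiply (5) by $z_k$, integrate over $I_k$ and sum by parts. With bars denoting cell averages, we obtain
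$$J_h=W+\tfrac12\|w^h-y\|^2+\tfrac12|x_N-\eta|_S^2+\sum_k\beta_k+O(h)\mathcal N(z^h),\tag{19}$$
where
$$\beta_k=\mu(I_k)\cdot s(z_k)+h\big(\lambda(t_{k-1})-\bar\lambda_k\big)\cdot\mathbf Az_k.$$

By Lemma 4.1, $z_k=z^0+z^1$ with
$$\mathbf Cz^0\ge0,\quad\mathbf Fz^0=0,\quad\Pi x^0=0,\qquad z^1\in Z,\quad|z^1|\le K(1+|\Pi x_k|+|w_k|).$$
Put $\psi(t)=(\mathbf p(0)+\mathbf A^{\mathrm T}\lambda(t))\cdot z^0$. Since $x^0\perp\Lambda$, equation (5) gives $\psi\,dt=\mathbf Cz^0\cdot\mu$ on $(0,T)$. By right continuity, $\psi\ge0$ on $[0,T)$. The contribution of $z^0$ to $\beta_k$ is therefore at least
$$h\bar\psi_k+h\big(\psi(t_{k-1})-\bar\psi_k\big)\ge0.$$
It follows that
$$\beta_k\ge-Kh\omega_k(1+|\Pi x_k|+|w_k|),\qquad\omega_k=|\lambda(t_{k-1})-\bar\lambda_k|,$$
and $\sum\omega_k\le\operatorname{Var}\lambda$. Use $|w_k|\le|\bar y_k|+|w_k-\bar y_k|$, Young's inequality and (11). Then (19) yields
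$$J_h\ge W+\tfrac14\|w^h-y\|^2-Kh\Big(\mathcal N(z^h)+\max_k|\bar y_k|\Big).\tag{20}$$
Note that $h\max_k|\bar y_k|\le h^{1/2}\|y\|$.

**Step 4: coercivity.** In this step a superscript indicates the linear terminal cost. Lemma 4.2, applied to (18), gives a dual process for some terminal cost $c'$ with $\eta=0$, with $\lambda$ and the density of $\mu$ smooth, and with $\mu_j\ge\delta$ for $j\in\mathcal I$. By (6), $c'\in\mathcal C_T(\xi)$. For this process, (10) gives
$$\beta_k\ge\delta h|s_{\mathcal I}(z_k)|-Kh^2[z_k].$$
Gronwall's lemma for $\Pi x_k$ and (10) also give
$$\mathcal N(z^h)\le K\Big(1+h\sum_k\big(|w_k|+|s_{\mathcal I}(z_k)|\big)\Big).$$
Hence (19) implies $J_h^{c'}\ge\kappa\Phi_h-K$ for small $h$.

Write $c=\vartheta c'+(1-\vartheta)c''$ with $c''\in\mathcal C_T(\xi)$ and $0<\vartheta<1$. Proposition 5.1 and (20) give $J_h^{c''}\ge-K-Kh\mathcal N(z^h)$. Combining the two bounds proves (12), so Lemmas 7.1 and 7.2 apply.

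The same argument works in continuous time, using (6) for $c'$ and the finite infimum for $c''$. It shows that $\mathcal N(z)+\|w\|+|Sx(T)|$ is bounded along any minimizing sequence for (1).

**Step 5: an upper bound.** Read backwards in $k$, equation (9) is the backward Euler scheme for (18), with $y=w_k+y_0(t_k)$. Let $\nu$ be the integer of Lemma 4.3 for that system, and put $N'=N-\nu$. Then $\lambda_k\in\Lambda$ for $k\le N'+1$, so every $k\le N'$ is good.

Let $(\lambda,\mu,y)$ be the dual process of Proposition 5.1 for $c$, and let $z$ belong to a fixed minimizing sequence. Choose a point of $Z$ with state $x(T)$. By Lemma 4.1 it equals $z^0+z^\sharp$, where
$$\mathbf Cz^0\ge0,\quad\Pi x^0=0,\quad Sx^0=0,\qquad z^\sharp\in Z,\quad|z^\sharp|\le K.$$
Since $\lambda(T-)\in\Lambda$, the atom of (5) at $T$ gives
$$\varphi(x(T))-\varphi(x^\sharp)=c\cdot x^0=\big(\lambda(T)-\lambda(T-)\big)\cdot x^0=\mu(\{T\})\cdot\mathbf Cz^0\ge0.$$

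Put $\tau=N/N'=1+O(h)$. Define $\tilde z(t)=z(\tau t)$ for $t\le t_{N'}$, and $\tilde z(t)=z^\sharp$ afterwards. Apply (15) to $\tilde z$, with $\xi_k=x(\tau t_k)$ for $k<N'$ and $\xi_k=x^\sharp$ for $k\ge N'$. The terms are estimated as follows.

- The left side is at most $J(z)+Kh$, by (10), Step 4 and the last display.
- For $k\le N'$ we have $\lambda_k\in\Lambda$ and $\Pi e_k=(1-\tau^{-1})\Pi(x(\tau t_k)-x(\tau t_{k-1}))$. The terms $\lambda_k\cdot e_k$ thus sum to $O(h)$. By (14) and (11), the integrals sum to at least $-Kh$.
- For the remaining $\nu$ indices, $e_k=O(h)$ and the integrand is $\mu_k\cdot s(z^\sharp)\ge0$.

Consequently
$$J(z)\ge V_h+\tfrac12\|\mathbf F\tilde z-w^h\|^2-Kh,\tag{21}$$
uniformly along the minimizing sequence. In particular, $V_h\le V+Kh$.

**Step 6: conclusion.** Since $W\ge V$, inequality (20) now gives
$$V+Kh\ge V_h\ge V+\tfrac14\|w^h-y\|^2-Kh\Big(1+\max_k|\bar y_k|\Big).$$
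The last term is $O(h^{1/2})$, so $w^h\to y$ in $L^2$. By Lemma 7.2(a), $|w^h|\le K$ on $[0,t_{N'}]$. Hence $y$ is bounded, and the last term is in fact $O(h)$. This proves $|V_h-V|+\|w^h-y\|^2\le Kh$.

Finally, letting $h\downarrow0$ in (21) gives $\frac12\|w-y\|^2\le J(z)-V$ along the minimizing sequence. Thus $y=w^*$. ∎

### 7.4 Convergence of states and controls

The hypotheses of Theorem 7.2 allow controls that affect neither the cost nor the constraints. Convergence of the whole trajectory therefore needs an additional condition.

**Corollary 7.1.** *Assume the hypotheses of Theorem 7.2.*

(a) *Suppose that, for one real $\sigma$, the relations $\sigma x=\mathbf Az$, $\Xi z=0$ and $\mathbf Cz\ge0$ imply $z=0$. Then every sequence $h\downarrow0$ has a subsequence along which $z^h$ converges as distributions on $(0,T)$. The limit satisfies $\dot x=\mathbf Az+r$, $s(z)\ge0$ and $\mathbf Fz=w^*$.*

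(b) *Under (D), a subsequence converges to an optimal solution of (1), uniformly in $x$ and weakly in $L^2$ in $u$.*

(c) *If $R$ is positive definite, (1) has a unique solution $z^*$, and $\|x^h-x^*\|_\infty+\|u^h-u^*\|\le Kh^{1/2}$.*

*Proof.* All three hypotheses pass to the reduced problem of Step 1.

(a) Stiemke's alternative gives $\lambda$, $y$ and $\mu>0$ with $(\sigma\lambda,0)=\mathbf A^{\mathrm T}\lambda+\mathbf F^{\mathrm T}y-\mathbf C^{\mathrm T}\mu$. Adding $e^{\sigma t}(\lambda,\mu,y)$ to an admissible process of (18) shows that $\mathcal I$ contains every row. By (13), $(\mathbf Fz^h,\mathbf Cz^h)$ is bounded in $L^1$.

The polynomial matrix with block rows $[\sigma I-A,\,-B]$, $\mathbf F$ and $\mathbf C$ is injective at one point, so it has a rational left inverse $H$. Subtract from $z^h$ the discrete trajectory with zero control, and extend the difference $d^h$ by zero to negative times. For small $h$,
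$$d^h=H(\partial_h)(0,\mathbf Fd^h,\mathbf Cd^h).$$
The strictly proper part of $H$ acts as backward Euler for a linear differential equation and produces bounded functions. The polynomial part produces difference quotients of bounded order of $L^1$-bounded functions. So a subsequence converges as distributions, and we may pass to the limit in (3).

(b) Apply Theorem 7.1 to the reduced problem, which satisfies (E′).

(c) Here $u=R^{-1}G^{\mathrm T}(w-Fx)$, so $x$ solves a linear differential equation driven by $w$. Minimizing sequences therefore converge to the process driven by $w^*$, which is the unique solution. The estimate follows from Theorem 7.2 and Gronwall's lemma. ∎

### 7.5 Sharpness and the role of the hypotheses

*Example 1 (both rates are sharp).* Take $\dot x=u\ge0$, $\xi=0$ and $J=\frac12\int x^2+\frac12x(T)^2-x(T)$. Conditions (D′) and (E′) hold, (D) fails, and $\mathcal X_T=\mathcal C_T(\xi)=\mathbb R$. The value $V=-\frac12$ is not attained, and $w^*=0$. Backward Euler gives $x_k=0$ for $k<N$ and $x_N=1/(1+h)$. Hence
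$$V_h-V=\frac h{2(1+h)},\qquad\|w^h-w^*\|=\frac{h^{1/2}}{1+h}.$$

*Example 2 (Theorem 7.2 fails for the MPC scheme).* Take $\dot x_1=x_2$, $\dot x_2=u$, no constraints, and $J=\frac12\int x_2^2+\frac12x_1(T)^2$. Then $\mathcal X_T=\mathbb R^2$, $\mathcal C_T(\xi)=\mathbb R\times\{0\}$ and $V=x_1(0)^2/(2+2T)$. In the MPC scheme the last control can make $x_{1,N}$ zero at no cost, so $V_h=hx_2(0)^2/2\to0$.

*Example 3 ((B′) cannot be dropped).* With the same dynamics and $\xi=0$, take
$$J=x_1(T)+\int_0^T\big(\tfrac12x_1^2+(t-T)u\big)dt=\tfrac12\int_0^Tx_1^2\,dt.$$
Then $V=0$, and $\mathcal C_T(\xi)$ is the single point $c=(1,0)$. Backward Euler gives $J_h=x_{1,N}-x_{1,N-1}+\frac h2\sum x_{1,k}^2$. Thus $V_h=-1/h$ for $N\ge2$.

*Example 4 (boundary terminal costs).* Take $\dot x=x+u$, $u\ge0$, $\xi=0$ and $J=\int u+cx(T)$. Then $\mathcal C_T(\xi)=[-e^{-T},\infty)$. At $c=-e^{-T}$ we have $V=0$. Backward Euler gives $V_h=-\infty$ for $h<1$, because $(1-h)^{-N}>e^T$.

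*Example 5 (an exceptional horizon).* Take $\dot x_1=x_2$, $\dot x_2=-2$, $0\le x_1\le1$ and $T=2$. Then $\mathcal X_T=\{(0,2)\}$ is its own relative interior. Backward Euler gives $x_{1,N}=-2h$, so $\rho_h>0$.

## 8. Concluding remarks

For the unified scheme, (D′) and (E′) suffice for a first-order value error. Under (B′), backward Euler attains this order without any primal or dual matrix condition, outside finitely many horizons and for relative interior endpoint data. The reason is that it reproduces the hidden equations of both the state system and the adjoint system after a bounded number of steps.

Theorem 7.2 says nothing about the excluded horizons and boundary data, and Example 4 shows that convergence can fail there. It remains open which boundary data admit convergence, and at what rate.
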